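\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
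\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bb}{\boldsymbol{\beta}}

\begin{document}

\title{When are strong rules safe? A sharp threshold for Lasso\\
from dual cutting half-spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential strong rule of Tibshirani \emph{et al.}\ is a standard heuristic for discarding atoms along the Lasso path. It can discard useful atoms, but its authors observed that this hardly ever happens when the atoms far outnumber the observations. We prove this for Gaussian dictionaries and locate the transition. Consider $m$ observations, independent of a dictionary of $m^\alpha$ atoms. If $\alpha>9/8$, then with probability tending to one the rule is correct for all pairs of regularization parameters at once. If $1<\alpha<9/8$, it errs on $m^{9-8\alpha+o(1)}$ atoms. The upper bound also covers the null atoms of any linear model and all atoms of a dense Gaussian linear model. Both bounds are derived from the H\"older dome, a region introduced for safe screening.
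\end{abstract}

\section{Introduction}

Sparse regression explains a vector $\by\in\R^m$ by a few columns, or \emph{atoms}, of a \emph{dictionary} $\bA=[\ba_1,\dots,\ba_n]\in\R^{m\times n}$. Its most common formulation is the Lasso~\cite{lasso}:
\begin{equation}\label{eq:lasso}
\bx_\lambda\in\operatorname*{arg\,min}_{\bx\in\R^n}\ \tfrac12\|\by-\bA\bx\|_2^2+\lambda\|\bx\|_1 .
\end{equation}
A suitable $\lambda>0$ is rarely known in advance, so \eqref{eq:lasso} is solved along a decreasing sequence of values. Solvers save time by \emph{screening}: before each solve, they remove the atoms that are expected to get a zero weight.

\emph{Safe} rules~\cite{elghaoui,sasvi,edpp,gap} never remove a useful atom. They rely on a region known to contain the dual solution. The \emph{sequential strong rule} of Tibshirani \emph{et al.}~\cite{strong} gives up this guarantee in order to remove more atoms. When moving from $\lambda_0$ to $\lambda_1<\lambda_0$, it discards $\ba_j$ if
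\[
|\ip{\ba_j}{\by-\bA\bx_{\lambda_0}}|<2\lambda_1-\lambda_0 .
\]
It is implemented in \texttt{glmnet} and has been adapted to other penalties and solvers~\cite{lee,slope,hybrid,hessian}. Because it may be wrong, it is followed by a check of the optimality conditions, and by a new solve if the check fails.

In the simulations of~\cite{strong}, errors occurred mostly when $n$ was close to $m$, and not at all when $n\gg m$. The sufficient condition proved there does not explain this: it requires $(\bA^{\mathsf T}\bA)^{-1}$ to exist and be diagonally dominant, so that $n\le m$. Incoherence arguments such as those of~\cite{wainwright} apply only while the support is small compared with $m$. To our knowledge, whether the rule is correct along the whole path when $n\gg m$ has remained open even for dictionaries with i.i.d.\ Gaussian entries.

We answer this question for such dictionaries. When $\by$ is independent of $\bA$, the expected number of atoms on which the rule can err, anywhere on the path, is at most
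\[
C\,\frac{m^9}{n^8}\,\log^{17}\frac nm ,
\]
and the resulting threshold $n=m^{9/8+o(1)}$ is sharp. We also find the threshold for every other value of the slope constant in the rule. Our starting point is the \emph{H\"older dome} of Tran, Elvira, Dang and Herzet~\cite{holder}, in which a primal vector supplies a half-space containing the whole dual feasible set. A safe test maximizes the correlation of an atom over this dome. We instead build the dome \emph{without} that atom, and use it to bound the variance of a correlation.

Section~\ref{sec:not} fixes notations and Section~\ref{sec:back} reviews the strong rule and the dome. Section~\ref{sec:main} states the results, which are proved in the appendix.

\section{Notations}\label{sec:not}

Vectors and matrices are set in bold, and $\bx(j)$ is the $j$th entry of $\bx$. An unmarked norm is the Euclidean or the spectral norm. A superscript $(j)$ marks an object computed from the dictionary with $\ba_j$ removed. A dictionary is \emph{Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1)$. We write $Q(t)=\Prob(\mathcal N(0,1)>t)$, and $\Leb$ for Lebesgue measure on $\R$. The symbols $O_P$ and $o_P$ denote orders in probability as $m\to\infty$. Unless stated otherwise, $C$ denotes a constant that depends only on the parameter $\kappa$ introduced below and may change from line to line.

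\section{Background}\label{sec:back}

\subsection{Dual problem and optimality conditions}

Let $\Theta\triangleq\{\bt\in\R^m:\|\bA^{\mathsf T}\bt\|_\infty\le1\}$. The dual solution $\bu_\lambda$ of~\eqref{eq:lasso} is the projection of $\by$ onto $\lambda\Theta$. We set $\bt_\lambda\triangleq\bu_\lambda/\lambda\in\Theta$. Every minimizer of~\eqref{eq:lasso} satisfies
\begin{equation}\label{eq:kkt}
\bu_\lambda=\by-\bA\bx_\lambda,\qquad \ip{\bA\bx_\lambda}{\bu_\lambda}=\lambda\|\bx_\lambda\|_1 .
\end{equation}
In particular, $|\ip{\ba_j}{\bu_\lambda}|<\lambda$ forces $\bx_\lambda(j)=0$.

\subsection{Strong rules}

Fix $\kappa>0$. Given $\lambda_0>\lambda_1>0$, the strong rule with slope $\kappa$ discards $\ba_j$ at $\lambda_1$ if
\begin{equation}\label{eq:rule}
|\ip{\ba_j}{\bu_{\lambda_0}}|<\lambda_1-\kappa(\lambda_0-\lambda_1).
\end{equation}
This would be safe if $\lambda\mapsto\ip{\ba_j}{\bu_\lambda}$ were $\kappa$-Lipschitz. The rule of~\cite{strong} has $\kappa=1$, and a smaller $\kappa$ discards more atoms.

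We say that the rule \emph{errs on $j$ at $(\lambda_0,\lambda_1)$} if \eqref{eq:rule} holds and $\bx_{\lambda_1}(j)\ne0$ for some minimizer. We call $j$ \emph{vulnerable} if this happens for at least one pair $\lambda_0>\lambda_1>0$, and we let $V$ be the number of vulnerable indices. Thus $V=0$ means that the rule is correct along every grid of parameters, including grids chosen from the data. Throughout,
\[
b\triangleq1+2\kappa,\qquad q\triangleq b^2 ,
\]
so that $b=3$ and $q=9$ for the standard rule.

\subsection{The H\"older dome}

For all $\bx\in\R^n$ and $\bu\in\lambda\Theta$, \cite[Theorem~1]{holder} states that
\begin{equation}\label{eq:dome}
\ip{\bu_\lambda-\bu}{\bu_\lambda-\by}\le0,\qquad \ip{\bA\bx}{\bu_\lambda}\le\lambda\|\bx\|_1 .
\end{equation}
The first inequality is the variational inequality of the projection. The second defines a \emph{dual cutting half-space}: by H\"older's inequality it holds on all of $\lambda\Theta$, for every $\lambda$. The same region appears in~\cite{dynsasvi}, and a sequential version goes back to~\cite{sasvi}.

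We call $(\bx,\bu)$ \emph{tight at $\lambda$} if $\bu\in\lambda\Theta$ and $\ip{\bA\bx}{\bu}=\lambda\|\bx\|_1$. For a tight couple, adding the two inequalities in~\eqref{eq:dome} gives
\begin{equation}\label{eq:ball}
\ip{\bu_\lambda-\bu}{\bu_\lambda-(\by-\bA\bx)}\le0 .
\end{equation}
So $\bu_\lambda$ lies in the ball with diameter $[\bu,\by-\bA\bx]$. This is the ball of~\cite{fne}; its relation to other safe regions is described in~\cite{ryu}.

\section{Strong rules through dual cutting half-spaces}\label{sec:main}

We first treat one pair of parameters, then all pairs at once, and finally show that the exponent obtained is optimal.

\subsection{One pair of parameters}

Removing an atom to make a residual independent of it is a standard device, see \emph{e.g.}~\cite{javanmard}. For the strong rule it involves no approximation, as shown in Appendix~\ref{app:loo}.

\begin{lemma}\label{lem:loo}
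If the rule errs on $j$ at $(\lambda_0,\lambda_1)$, then
\begin{equation}\label{eq:loo}
|\ip{\ba_j}{\bu^{(j)}_{\lambda_0}}|<\lambda_1-\kappa(\lambda_0-\lambda_1)
\quad\text{and}\quad
|\ip{\ba_j}{\bu^{(j)}_{\lambda_1}}|\ge\lambda_1 .
\end{equation}
Conversely, if both inequalities hold strictly, then the rule errs on $j$ at $(\lambda_0,\lambda_1)$.
\end{lemma}

For $\lambda_0>\lambda_1>0$, define
\begin{equation}\label{eq:vdw}
\bv\triangleq\frac{\bu_{\lambda_0}-\bu_{\lambda_1}}{\lambda_0-\lambda_1},\qquad
\bd\triangleq\frac{\bt_{\lambda_1}-\bt_{\lambda_0}}{1-\lambda_1/\lambda_0}=\bt_{\lambda_1}-\bv,\qquad
\bw\triangleq\bt_{\lambda_1}-2\bv=2\bd-\bt_{\lambda_1}.
\end{equation}
The half-space generated by $\bx_{\lambda_0}$ remains valid at $\lambda_1$. This has the following consequence, proved in Appendix~\ref{app:three}.

\begin{theorem}\label{th:three}
For every dictionary and all $\lambda_0>\lambda_1>0$,
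\begin{equation}\label{eq:thales}
\|\bd\|^2\le\ip{\bd}{\bt_{\lambda_1}},\qquad \|\bw\|\le\|\bt_{\lambda_1}\| .
\end{equation}
Moreover, if the rule errs on $j$ at $(\lambda_0,\lambda_1)$, then $|\ip{\ba_j}{\bw^{(j)}}|>b$.
\end{theorem}

This explains the exponent $9$. Take $\kappa=1$, fix $\by\ne\mathbf 0$ and the other atoms, let $\ba_j\sim\mathcal N(\mathbf 0,\bI)$, and put $t=1/\|\bt^{(j)}_{\lambda_1}\|$. The atom is active at $\lambda_1$ with probability $2Q(t)$. By Theorem~\ref{th:three}, it is wrongly discarded with probability at most $2Q(3t)$, which is the ninth power of $2Q(t)$ up to a polynomial factor in $t$. For instance, if the first probability is $0.1$, the second is below $10^{-6}$.

\subsection{All pairs of parameters}

There is a continuum of pairs, and the path may have exponentially many linear pieces~\cite{mairal}. Covering all pairs nevertheless costs only a polynomial factor in $t$, independently of $m$ and $n$.

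\begin{theorem}\label{th:all}
Fix $\by$ and all atoms except $\ba_j$. Assume that $\|\bt\|\le1/t$ for all $\bt\in\Theta^{(j)}$, where $t\ge1$. If $\ba_j\sim\mathcal N(\mathbf 0,\bI)$, then
\[
\Prob(j\text{ is vulnerable})\le C\,t^7e^{-qt^2/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:all}. It uses \eqref{eq:thales} a second time, to bound the energy of the dual path. The fixed atoms are otherwise arbitrary and may have been used to generate $\by$.

Call $j$ \emph{null} if $\ba_j$ is independent of $(\by,\bA^{(j)})$. In a Gaussian dictionary independent of $\by$, every index is null. In a linear model $\by=\bA\bb+\bz$ with $\bA$ Gaussian, $\bb$ fixed and $\bz$ independent of $\bA$, every $j$ with $\bb(j)=0$ is null.

\begin{theorem}\label{th:upper}
Let $\bA$ be Gaussian and $n\ge3m$. Then
\begin{equation}\label{eq:upper}
\Prob(j\text{ is vulnerable})\le C\Big(\frac mn\Big)^{q}\Big(\log\frac nm\Big)^{(3q+7)/2}
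\end{equation}
in each of the following cases:
\begin{enumerate}
\item[i)] $j$ is null;
\item[ii)] $j$ is arbitrary and $\by=\sum_{l\in\mathcal S}\beta_l\ba_l+\sigma\bz$, where $\mathcal S$ is a fixed set with $|\mathcal S|\ge\sqrt{mn}$, $\sigma\ge0$, and the $\beta_l$ and the entries of $\bz$ are i.i.d.\ $\mathcal N(0,1)$, independent of $\bA$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Summing~\eqref{eq:upper} over $j$ with $q=9$ gives the bound announced in the introduction.

\subsection{Sharpness}

The exponent $q$ is attained at a single pair of parameters. To show this in Appendix~\ref{app:lower}, we construct explicit tight couples and use~\eqref{eq:ball} to locate the two dual solutions.

\begin{theorem}\label{th:lower}
Fix $\alpha>1$ and set $\gamma\triangleq\alpha-q(\alpha-1)$. Let $n=\lfloor m^\alpha\rfloor$, let $\bA$ be Gaussian, and let $\by\ne\mathbf 0$ be independent of $\bA$. If $\gamma>0$, there exist $\lambda_0>\lambda_1$, depending only on $m,\alpha,\kappa$ and $\|\by\|$, with the following property. For every $\gamma'<\gamma$, with probability tending to one as $m\to\infty$, the rule errs at $(\lambda_0,\lambda_1)$ on at least $m^{\gamma'}$ atoms.
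\end{theorem}

In this setting, Theorem~\ref{th:upper} gives $\E V\le m^{\gamma+o(1)}$. Markov's inequality and Theorem~\ref{th:lower} then yield the threshold.

\begin{corollary}\label{cor}
Let $\alpha,\gamma,n,\bA,\by$ be as in Theorem~\ref{th:lower}, with $\gamma$ of either sign. If $\gamma<0$, then $\Prob(V=0)\to1$. If $\gamma>0$, then $\log V/\log m\to\gamma$ in probability. For the standard rule $\gamma=9-8\alpha$, and the transition occurs at $\alpha=9/8$.
\end{corollary}

For a given $\alpha$, the critical slope is therefore
\[
\kappa^\star(\alpha)=\frac12\Big(\sqrt{\frac{\alpha}{\alpha-1}}-1\Big).
\]
Above $\alpha=9/8$, the unit slope is larger than necessary. When $n=m^2$, for example, any $\kappa>(\sqrt2-1)/2\approx0.207$ gives a rule that is correct along the whole path with probability tending to one.

\section{Conclusion}

A dual cutting half-space shows that the strong rule can discard a useful atom only if that atom has three times the usual critical correlation with a vector computed without it. For a Gaussian dictionary independent of the observation, this gives the sharp threshold $n=m^{9/8+o(1)}$ for correctness along the whole path. We have not optimized the logarithmic factors. Our bounds do not cover the atoms in the support of a sparse signal, nor dictionaries whose atoms are all mutually correlated.

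\begin{thebibliography}{99}
\small
\bibitem{lasso} R.~Tibshirani, ``Regression shrinkage and selection via the lasso,'' \emph{J. R. Stat. Soc. B}, vol.~58, 1996.
\bibitem{elghaoui} L.~El Ghaoui, V.~Viallon, and T.~Rabbani, ``Safe feature elimination in sparse supervised learning,'' \emph{Pacific J. Optim.}, vol.~8, 2012.
\bibitem{sasvi} J.~Liu, Z.~Zhao, J.~Wang, and J.~Ye, ``Safe screening with variational inequalities and its application to Lasso,'' in \emph{ICML}, 2014.
\bibitem{edpp} J.~Wang, P.~Wonka, and J.~Ye, ``Lasso screening rules via dual polytope projection,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.
\bibitem{gap} O.~Fercoq, A.~Gramfort, and J.~Salmon, ``Mind the duality gap: safer rules for the Lasso,'' in \emph{ICML}, 2015.
\bibitem{strong} R.~Tibshirani, J.~Bien, J.~Friedman, T.~Hastie, N.~Simon, J.~Taylor, and R.~J. Tibshirani, ``Strong rules for discarding predictors in lasso-type problems,'' \emph{J. R. Stat. Soc. B}, vol.~74, pp.~245--266, 2012.
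\bibitem{lee} S.~Lee and P.~Breheny, ``Strong rules for nonconvex penalties and their implications for efficient algorithms in high-dimensional regression,'' \emph{J. Comput. Graph. Statist.}, vol.~24, 2015.
\bibitem{slope} J.~Larsson, M.~Bogdan, and J.~Wallin, ``The strong screening rule for SLOPE,'' in \emph{NeurIPS}, 2020.
\bibitem{hybrid} Y.~Zeng, T.~Yang, and P.~Breheny, ``Hybrid safe--strong rules for efficient optimization in lasso-type problems,'' \emph{Comput. Statist. Data Anal.}, vol.~153, 2021.
\bibitem{hessian} J.~Larsson and J.~Wallin, ``The Hessian screening rule,'' in \emph{NeurIPS}, 2022.
\bibitem{wainwright} M.~J. Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{holder} T.-L. Tran, C.~Elvira, H.-P. Dang, and C.~Herzet, ``Beyond GAP screening for Lasso by exploiting new dual cutting half-spaces,'' arXiv:2203.00987, 2022.
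\bibitem{dynsasvi} H.~Yamada and M.~Yamada, ``Dynamic Sasvi: strong safe screening for norm-regularized least squares,'' in \emph{NeurIPS}, 2021.
\bibitem{fne} A.~Malti and C.~Herzet, ``Safe screening tests for LASSO based on firmly non-expansiveness,'' in \emph{ICASSP}, 2016.
\bibitem{ryu} T.-L. Tran, C.~Elvira, H.-P. Dang, and C.~Herzet, ``One to beat them all: `RYU', a unifying framework for the construction of safe balls,'' arXiv:2312.00640.
\bibitem{javanmard} A.~Javanmard and A.~Montanari, ``Debiasing the lasso: optimal sample size for Gaussian designs,'' \emph{Ann. Statist.}, vol.~46, 2018.
\bibitem{mairal} J.~Mairal and B.~Yu, ``Complexity analysis of the Lasso regularization path,'' in \emph{ICML}, 2012.
\bibitem{azais} J.-M. Aza\"{\i}s and M.~Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{grafakos} L.~Grafakos, \emph{Classical Fourier Analysis}, 3rd~ed. Springer, 2014.
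\bibitem{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, 1989.
\bibitem{naszodi} M.~Nasz\'odi, ``Approximating a convex body by a polytope using the epsilon-net theorem,'' \emph{Discrete Comput. Geom.}, vol.~61, 2019.
\bibitem{muirhead} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{davidson} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\end{thebibliography}

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:loo}}\label{app:loo}

If $|\ip{\ba_j}{\bu^{(j)}_\lambda}|\le\lambda$, then $\bu^{(j)}_\lambda\in\lambda\Theta\subseteq\lambda\Theta^{(j)}$, so $\bu_\lambda=\bu^{(j)}_\lambda$. If $|\ip{\ba_j}{\bu_\lambda}|<\lambda$, the two sets coincide near $\bu_\lambda$. Then $\bu_\lambda$ is a local, hence global, minimizer of the distance to $\by$ over $\lambda\Theta^{(j)}$, and again $\bu_\lambda=\bu^{(j)}_\lambda$. Since the threshold in~\eqref{eq:rule} is less than $\lambda_0$, the test~\eqref{eq:rule} is equivalent to the first inequality in~\eqref{eq:loo}.

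If $|\ip{\ba_j}{\bu^{(j)}_{\lambda_1}}|<\lambda_1$, the same holds for $\bu_{\lambda_1}$, and all minimizers vanish at $j$. This proves the first claim. If some minimizer at $\lambda_1$ vanishes at $j$, it also solves the reduced problem. By~\eqref{eq:kkt} we then have $\bu^{(j)}_{\lambda_1}=\bu_{\lambda_1}$, and so $|\ip{\ba_j}{\bu^{(j)}_{\lambda_1}}|\le\lambda_1$. This proves the converse.

\subsection{Proof of Theorem~\ref{th:three}}\label{app:three}

By~\eqref{eq:kkt}, the couple $(\bx_{\lambda_0},\lambda_1\bt_{\lambda_0})$ is tight at $\lambda_1$, and $\by-\bA\bx_{\lambda_0}=\bu_{\lambda_0}$. Hence \eqref{eq:ball} reads
\[
\lambda_1\ip{\bt_{\lambda_1}-\bt_{\lambda_0}}{\bu_{\lambda_1}-\bu_{\lambda_0}}\le0,
\]
that is, $\ip{\bd}{\bv}\ge0$. Since $\bt_{\lambda_1}=\bd+\bv$ and $\bw=\bd-\bv$, this gives~\eqref{eq:thales}.

If the rule errs on $j$, then \eqref{eq:loo} holds. Changing the sign of $\ba_j$ if needed, we have $\ip{\ba_j}{\bt^{(j)}_{\lambda_1}}\ge1$. The first inequality in~\eqref{eq:loo} then gives $\ip{\ba_j}{\bv^{(j)}}<-\kappa$. Therefore $\ip{\ba_j}{\bw^{(j)}}>1+2\kappa$.

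\subsection{Proof of Theorem~\ref{th:all}}\label{app:all}

By enlarging $C$, we may assume that $t$ exceeds any given constant depending on $\kappa$. Set
\[
\varepsilon=t^{-2},\qquad h=t^{-4},\qquad \Gamma=t\,e^{-b^2t^2/2}.
\]
We must bound the probability by $C\Gamma t^6$. Write $\ba=\ba_j$ and, for $s\in\R$,
\[
\bt(s)=\bt^{(j)}_{e^{-s}},\qquad X(s)=\ip{\ba}{\bt(s)} .
\]

By~\eqref{eq:thales} applied to the reduced dictionary, $\|\bd\|\le1/t$ for every pair, so $\bt(\cdot)$ is $(1/t)$-Lipschitz. Let $\bp=\bt'$. Passing to the limit in~\eqref{eq:thales} gives $\|\bp\|^2\le\ip{\bp}{\bt}=(\frac12\|\bt\|^2)'$ almost everywhere. Consequently,
\begin{equation}\label{eq:energy}
\|\bp\|\le\|\bt\|,\qquad\|2\bp-\bt\|\le\|\bt\|,\qquad\int_\R\|\bp\|^2\le\frac1{2t^2}.
\end{equation}

Suppose that $j$ is vulnerable. By Lemma~\ref{lem:loo}, for one of $\pm\ba$ there are $s_0<s_1$ such that
\[
X(s_1)\ge1,\qquad |X(s_0)|<1-(1+\kappa)(1-e^{s_0-s_1}).
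\]
The last bound must be positive, so $s_1-s_0<L\triangleq\log(1+1/\kappa)$. Replacing $s_1$ by the first time after $s_0$ at which $X$ reaches $1$ only increases that bound. By symmetry, it is enough to bound the probability that some pair with $0<s_1-s_0<L$ satisfies
\begin{equation}\label{eq:cross}
X(s_1)=1,\qquad X<1\text{ on }[s_0,s_1),\qquad X(s_1)-X(s_0)>(1+\kappa)(1-e^{s_0-s_1}).
\end{equation}

\emph{A Gaussian estimate.} Let $K$ be a constant depending on $\kappa$. For fixed vectors $\bz,\bw$ with $\|\bw\|\le(1+K\varepsilon)/t$, we claim that
\begin{equation}\label{eq:gauss}
\E\big[\ip{\ba}{\bz}^2\,\ind{\ip{\ba}{\bw}\ge b-K\varepsilon}\big]\le C\Gamma\|\bz\|^2 .
\end{equation}
We may assume $\bw\ne\mathbf 0$. The event implies $\xi\ge r$, where $\xi=\ip{\ba}{\bw}/\|\bw\|$ is standard normal and $r=t(b-K\varepsilon)/(1+K\varepsilon)$. Note that $1\le bt-C/t\le r\le bt$. Splitting $\bz$ along $\bw$ and $\bw^\perp$ bounds the expectation by
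\[
\|\bz\|^2\,\E[\xi^2\ind{\xi\ge r}]\le\|\bz\|^2\,re^{-r^2/2},
\]
which gives~\eqref{eq:gauss}.

\emph{Oscillations.} Let $\mathcal R$ be the event that $\int_{ih}^{(i+1)h}|X'|\le(b+1)h$ for all $i\in\mathbb Z$. If $\mathcal R$ fails, then $\int_\R (X')^2\,\ind{|X'|\ge b}\ge h$. Apply Markov's inequality, then \eqref{eq:gauss} with $\bz=\bp(s)$ and $\bw=\pm\bp(s)$, and finally~\eqref{eq:energy}. This gives
\[
\Prob(\mathcal R^c)\le C\Gamma h^{-1}t^{-2}=C\Gamma t^2 .
\]
On $\mathcal R$ we have, for all $s,s'$,
\begin{equation}\label{eq:osc}
|X(s)-X(s')|\le(b+1)(|s-s'|+2h).
\end{equation}

\emph{Long steps.} Suppose that $\mathcal R$ and \eqref{eq:cross} hold with $s_1-s_0\ge\varepsilon$. Round $s_0$ down and $s_1$ up to points $\sigma_0,\sigma_1\in h\mathbb Z$, and let
\[
\bd=\frac{\bt(\sigma_1)-\bt(\sigma_0)}{1-e^{\sigma_0-\sigma_1}} .
\]
Rounding changes each term in~\eqref{eq:cross} by at most $Ch$, and the denominator is at least $\varepsilon/2$. Since $h=\varepsilon^2$,
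\[
\ip{\ba}{\bd}\ge1+\kappa-C\varepsilon\ge1,\qquad \ip{\ba}{2\bd-\bt(\sigma_1)}\ge b-C\varepsilon .
\]
By \eqref{eq:thales} and~\eqref{eq:gauss}, for fixed $(\sigma_0,\sigma_1)$ this event has probability at most $C\Gamma\|\bd\|^2$. As $\sigma_1-\sigma_0\le L+2$, the Cauchy--Schwarz inequality gives
\[
\|\bd\|^2\le\frac{C}{\sigma_1-\sigma_0}\int_{\sigma_0}^{\sigma_1}\|\bp\|^2 .
\]
For a fixed length $\sigma_1-\sigma_0$, these bounds sum to at most $Ch^{-1}t^{-2}$ by~\eqref{eq:energy}. There are at most $C/h$ lengths. Long steps thus contribute at most $C\Gamma h^{-2}t^{-2}=C\Gamma t^6$.

\emph{Short steps.} Suppose that $\mathcal R$ and \eqref{eq:cross} hold with $s_1-s_0<\varepsilon$. Then $[s_0,s_1]\subseteq H_k\triangleq[k\varepsilon,(k+2)\varepsilon]$ for some $k\in\mathbb Z$. By~\eqref{eq:osc},
\begin{equation}\label{eq:near}
|X(k\varepsilon)-1|\le4(b+1)\varepsilon .
\end{equation}
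Let $\mathcal E_k$ be the set of vectors $\ba$ satisfying~\eqref{eq:near}, and \eqref{eq:cross} for some pair in $H_k$. We bound its probability by averaging over the crossing level, in the spirit of Rice's method~\cite{azais}.

We may assume $\bt(k\varepsilon)\ne\mathbf 0$, as $\mathcal E_k$ is otherwise empty. Put
\[
\be=\bt(k\varepsilon)/\|\bt(k\varepsilon)\|^2,\qquad g(s)=\ip{\be}{\bt(s)} .
\]
Since $\|\bp\|\le\|\bt\|$, Gr\"onwall's inequality gives $\|\bp\|\le2\|\bt(k\varepsilon)\|$ on $H_k$. As $g(k\varepsilon)=1$, we have $|g'|\le2$ and $g\ge1/2$ there. For $\ba\in\mathcal E_k$ and $\zeta\in[0,\varepsilon]$, \eqref{eq:near} implies $\|\ba-\zeta\be\|\le\|\ba\|$. Comparing Gaussian densities gives $\Prob(\ba\in\mathcal E_k)\le\Prob(\ba+\zeta\be\in\mathcal E_k)$, and so
\begin{equation}\label{eq:avg}
\Prob(\ba\in\mathcal E_k)\le\varepsilon^{-1}\,\E\Leb(\mathcal Z),\qquad
\mathcal Z\triangleq\{\zeta\in[0,\varepsilon]:\ba+\zeta\be\in\mathcal E_k\}.
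\end{equation}

Fix $\ba$. Let $\mu=1+\kappa-(4+\kappa)\varepsilon\ge1$. Let $f=(X'-\mu)_+$ on $H_k$ and $f=0$ elsewhere. Let $\Omega$ be the union of the closed intervals on which the mean of $f$ exceeds $\varepsilon$. The Hardy--Littlewood maximal inequality~\cite[Section~2.1]{grafakos} states that $\Leb(\Omega)\le3\varepsilon^{-1}\int f$.

Take $\zeta\in\mathcal Z$. The function $X+\zeta g$ satisfies~\eqref{eq:cross} for a pair $(s_0,s_1)$ in $H_k$. Each of the three conditions has a consequence:
\begin{itemize}
\item $\zeta=Z(s_1)$, where $Z\triangleq(1-X)/g$ is Lipschitz on $H_k$.
\item If $\bt$ is differentiable at $s_1$, then $X'+\zeta g'\ge0$ at this point. Hence $|Z'|=(X'+\zeta g')/g\le C(1+f)$ at $s_1$.
\item The mean of $X'$ on $[s_0,s_1]$ exceeds $(1+\kappa)(1-\varepsilon)-2\varepsilon=\mu+\varepsilon$. Hence $s_1\in\Omega$.
\end{itemize}
A Lipschitz function satisfies $\Leb(Z(B))\le\int_B|Z'|$ for every measurable $B$; in particular, it maps null sets to null sets. Therefore
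\[
\Leb(\mathcal Z)\le C\int_\Omega(1+f)\le C\varepsilon^{-1}\int_{H_k}f .
\]

If $\mathcal Z\ne\emptyset$, then $X(k\varepsilon)\le1+C\varepsilon$. In that case, wherever $f(s)>0$,
\[
f(s)\le\ip{\ba}{\bp(s)}^2,\qquad \ip{\ba}{2\bp(s)-\bt(k\varepsilon)}\ge b-C\varepsilon .
\]
Moreover, $\|2\bp(s)-\bt(k\varepsilon)\|\le(1+2\varepsilon)/t$ on $H_k$, by \eqref{eq:energy} and the Lipschitz bound. Thus \eqref{eq:avg} and~\eqref{eq:gauss} give
\[
\Prob(\ba\in\mathcal E_k)\le C\varepsilon^{-2}\,\Gamma\int_{H_k}\|\bp\|^2 .
\]
By~\eqref{eq:energy}, the sum over $k$ is at most $C\Gamma t^2$. Adding the contributions of $\mathcal R^c$, long steps and short steps completes the proof.

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Let $\Lambda=\log(n/m)\ge1$. By enlarging $C$, we may assume that $n/m$ exceeds any given constant depending on $\kappa$.

\emph{Case i).} We bound the radius of $\Theta^{(j)}$ with the epsilon-net theorem, as is done for random polytopes in~\cite{naszodi}. For half-spaces of $\R^m$, whose VC dimension is $m+1$, the theorem reads as follows~\cite{blumer}. Let $\pi_0,\delta\in(0,1)$ and draw
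\[
N\ge\max\Big\{\frac4{\pi_0}\log_2\frac2\delta,\ \frac{8(m+1)}{\pi_0}\log_2\frac{13}{\pi_0}\Big\}
\]
i.i.d.\ points. With probability at least $1-\delta$, every half-space of probability greater than $\pi_0$ contains one of them.

The condition holds for the $N=n-1$ atoms other than $\ba_j$, with $\delta=(m/n)^q$ and $\pi_0=C_0\Lambda m/n$, if $C_0=C_0(\kappa)\ge1$ is large enough. Define $t\ge1$ by $Q(t)=\pi_0$. If $\|\bt\|>1/t$, the half-space $\{\ba:\ip{\ba}{\bt}>1\}$ has probability greater than $\pi_0$. So, with probability at least $1-\delta$, no such $\bt$ belongs to $\Theta^{(j)}$.

Conditioning on $(\by,\bA^{(j)})$ and applying Theorem~\ref{th:all}, we obtain
\[
\Prob(j\text{ is vulnerable})\le\delta+Ct^7e^{-qt^2/2}.
\]
For $t\ge1$ we have $Q(t)\le e^{-t^2/2}\le CtQ(t)$. Hence $t^2\le2\Lambda$ and $e^{-t^2/2}\le C\Lambda^{3/2}m/n$, which yields~\eqref{eq:upper}.

\emph{Case ii).} An index outside $\mathcal S$ is null, so let $j\in\mathcal S$. Let $\Prob_0$ be the law of $(\bA,\by)$ when $\beta_j$ is replaced by $0$. Under $\Prob_0$ the index $j$ is null. Set
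\[
\bS=\sigma^2\bI+\sum_{l\in\mathcal S\setminus\{j\}}\ba_l\ba_l^{\mathsf T},\qquad
r=\ba_j^{\mathsf T}\bS^{-1}\ba_j,\qquad
\xi=\frac{\ba_j^{\mathsf T}\bS^{-1}\by}{\sqrt{r(1+r)}} .
\]
Given $\bA$, the vector $\by$ is centered Gaussian, with covariance $\bS+\ba_j\ba_j^{\mathsf T}$ under $\Prob$ and $\bS$ under $\Prob_0$. It follows that $d\Prob/d\Prob_0=(1+r)^{-1/2}e^{r\xi^2/2}$, and that $\xi$ is standard normal under $\Prob$. Therefore
\[
\Prob(j\text{ is vulnerable})\le\Prob(r>1/\Lambda)+\Prob(\xi^2>2q\Lambda)+e^q\,\Prob_0(j\text{ is vulnerable}).
\]
The second term is at most $2(m/n)^q$, and the third is covered by case~i).

For the first term, note that $r$ is largest when $\sigma=0$. It is then a ratio $\chi^2_m/\chi^2_{|\mathcal S|-m}$ of independent variables~\cite[Section~3.2]{muirhead}. With $k=\lceil4q\rceil$, this gives $\E r^k\le C(m/|\mathcal S|)^k\le C(m/n)^{k/2}$. By Markov's inequality, $\Prob(r>1/\Lambda)\le C\Lambda^k(m/n)^{k/2}\le C(m/n)^q$.

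\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

In this proof, constants may also depend on $\alpha$. By conditioning, scaling and rotational invariance, we may take $\by$ to be a fixed unit vector. Write $\ba_l=\xi_l\by+\bg_l$. The $\xi_l$ are standard normal, the $\bg_l$ are standard Gaussian in $\by^\perp$, and all are independent. Let $m'=m-1$.

\emph{Choice of the parameters.} Put $\omega=\kappa/(1+\kappa)$. For large $m$, define $t\ge2$ by
\[
2nQ(t)=\omega m'/t^2 .
\]
Then $t^2\sim2(\alpha-1)\log m$. Let $\delta=t^{-3/2}$, $\tau_1=t$ and $\tau_0=t+\delta$. With $S_\tau(\xi)=\operatorname{sign}(\xi)(|\xi|-\tau)_+$, set for $i\in\{0,1\}$
\[
c_i=\frac1{1+2nQ(\tau_i)/m'},\qquad\lambda_i=c_i\tau_i,\qquad\bar\bx_i(l)=\frac{c_i}{m'}S_{\tau_i}(\xi_l).
\]
We use two standard tail estimates: $Q(t+x)\le Q(t)e^{-tx}$ for $x\ge0$, and $Q(t+x)\sim Q(t)e^{-tx}$ uniformly for $|x|\le(\log t)/t$. Since $t\delta\to0$, we also have $Q(t)-Q(t+\delta)\sim t\delta Q(t)$. Thus
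\begin{equation}\label{eq:par}
c_i\to1,\qquad c_0-c_1\sim\omega\delta/t,\qquad D\triangleq\lambda_0-\lambda_1\sim(1+\omega)\delta .
\end{equation}

Gaussian integration by parts gives $\E[\xi S_\tau(\xi)]=2Q(\tau)$, so $n\E[\xi_l\bar\bx_i(l)]=1-c_i$. For $\tau\ge t$, the first tail estimate gives $\E S_\tau(\xi)^2\le CQ(t)/t^2$ and $\E[\xi^2S_\tau(\xi)^2]\le CQ(t)$. Consequently, for any fixed $j$,
\begin{equation}\label{eq:mom}
m'\,\E\|\bar\bx_i\|^2\le Ct^{-4},\qquad\sum_{l\ne j}\xi_l\bar\bx_i(l)=1-c_i+O_P(m^{-1/2}).
\end{equation}

Fix a set $\mathcal T$ of $\lfloor n/t^2\rfloor$ indices, among which we will find the errors. Let $\mathcal F$ be the $\sigma$-field generated by the atoms outside $\mathcal T$, and define the $\mathcal F$-measurable vectors
\[
\br_i=c_i\by-\sum_{l\notin\mathcal T}\bar\bx_i(l)\,\bg_l .
\]

\emph{Location of the dual solutions.} We claim that, for fixed $j\in\mathcal T$ and $i\in\{0,1\}$,
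\begin{equation}\label{eq:loc}
\|\bu^{(j)}_{\lambda_i}-\br_i\|=O_P(t^{-11/4}).
\end{equation}
We construct a tight couple for the reduced dictionary, much as in the primal-dual witness method~\cite{wainwright}. Let
\[
\mathcal J=\{l\ne j:\ |\xi_l|>t-(\log t)/(2t)\},
\]
so that $\E|\mathcal J|\le Cmt^{-3/2}$. Let $\bG$ have columns $(\bg_l)_{l\in\mathcal J}$, and put $\bW=\bG^{\mathsf T}\bG$. The singular values of an $m'\times k$ Gaussian matrix with $k\le m'$ lie within $\sqrt k+x$ of $\sqrt{m'}$ with probability at least $1-2e^{-x^2/2}$~\cite{davidson}. Since $\mathcal J$ depends only on the $\xi_l$, we get $\|\bW/m'-\bI\|=O_P(t^{-3/4})$.

Let $\bx$ be $\bar\bx_i$ with entry $j$ removed. It is supported in $\mathcal J$. Define
\[
\bu=c_i\by-\bz,\qquad\bz=m'\bG\bW^{-1}\bx_{\mathcal J}.
\]
For $l\in\mathcal J$, we have $\ip{\ba_l}{\bu}=c_i(\xi_l-S_{\tau_i}(\xi_l))$. This is at most $\lambda_i$ in absolute value, and equals $\lambda_i\operatorname{sign}\bx(l)$ when $\bx(l)\ne0$.

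Given the $\xi_l$, the vectors $\bg_l$ with $l\notin\mathcal J$ are independent of $\bz$. Also $\|\bz\|=O_P(t^{-2})$ by~\eqref{eq:mom}. Hence
\[
\max_{l\notin\mathcal J}|\ip{\bg_l}{\bz}|=O_P(t^{-2}\sqrt{\log n})=O_P(1/t).
\]
For $l\notin\mathcal J\cup\{j\}$ we have $c_i|\xi_l|\le\lambda_i-c_i(\log t)/(2t)$. So, with probability tending to one, $\bu\in\lambda_i\Theta^{(j)}$ and $(\bx,\bu)$ is tight at $\lambda_i$.

On this event, \eqref{eq:ball} bounds the distance from $\bu^{(j)}_{\lambda_i}$ to $\by-\bA^{(j)}\bx$ by the diameter of the ball. By~\eqref{eq:mom}, this diameter is
\[
\|\by-\bA^{(j)}\bx-\bu\|\le O_P(m^{-1/2})+\|\bG(m'\bW^{-1}-\bI)\bx_{\mathcal J}\|=O_P(t^{-11/4}).
\]
Finally, $\by-\bA^{(j)}\bx$ differs from $\br_i$ by $O_P(m^{-1/2})$ along $\by$ and by the vector $\sum_{l\in\mathcal T\setminus\{j\}}\bar\bx_i(l)\bg_l$. The latter has mean square norm at most $Ct^{-4}|\mathcal T|/n\le Ct^{-6}$. This proves~\eqref{eq:loc}.

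\emph{Geometry of $\br_0$ and $\br_1$.} Write
\[
m'\big(\bar\bx_1(l)-\bar\bx_0(l)\big)=c_1\big(S_{\tau_1}(\xi_l)-S_{\tau_0}(\xi_l)\big)-(c_0-c_1)S_{\tau_0}(\xi_l).
\]
The quantity $|S_{\tau_1}(\xi_l)-S_{\tau_0}(\xi_l)|$ lies between $\delta\ind{|\xi_l|>\tau_0}$ and $\delta\ind{|\xi_l|>\tau_1}$. Summed over $l\notin\mathcal T$, each of these two indicators gives a binomial variable equal to $(1+o_P(1))\,\omega m'/t^2$. The squares of the second term sum to $O_P(\delta^2m'/t^6)$, which is negligible in comparison. Conditioning on the $\xi_l$ and using $\chi^2_{m'}/m'\to1$, we find
\[
\Big\|\sum_{l\notin\mathcal T}\big(\bar\bx_1(l)-\bar\bx_0(l)\big)\bg_l\Big\|=(1+o_P(1))\frac{\sqrt\omega\,\delta}{t}.
\]
Put $\bar\bt=\br_1/\lambda_1$ and $\bar\bv=(\br_0-\br_1)/D$. By \eqref{eq:par} and~\eqref{eq:mom}, for some unit vector $\be\perp\by$,
\[
t\bar\bt=\by+o_P(1),\qquad t\bar\bv=\frac{\omega\by+\sqrt\omega\,\be}{1+\omega}+o_P(1).
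\]
The Gram matrix of $(t\bar\bt,t\bar\bv)$ therefore converges in probability to the invertible matrix
\[
\begin{pmatrix}1&\rho\\ \rho&\rho\end{pmatrix},\qquad\rho=\frac\omega{1+\omega}=\frac\kappa b .
\]
From now on we work on $\mathcal F$-measurable events of probability tending to one on which this convergence is uniform.

\emph{Counting errors.} Fix $\eta\in(0,1)$. Call $j\in\mathcal T$ a \emph{candidate} if
\begin{equation}\label{eq:cand}
\ip{\ba_j}{\br_1}-\lambda_1\in[\eta D,2\eta D],\qquad\ip{\ba_j}{\bar\bv}\in[-\kappa-4\eta,-\kappa-3\eta].
\end{equation}
Given $\mathcal F$, these events are independent and have a common probability $\pi$. They require the Gaussian vector $(\ip{\ba_j}{\bar\bt},\ip{\ba_j}{\bar\bv})$ to lie in a rectangle of area $\eta^2D/\lambda_1=e^{-o(t^2)}$, within distance $C\eta$ of $(1,-\kappa)$. At this point, the quadratic form of the inverse of the limiting Gram matrix equals
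\[
\frac{\kappa^2}\rho+\frac{(1+\kappa)^2}{1-\rho}=\kappa b+(1+\kappa)b=q .
\]
For large $m$ it follows that $\pi\ge e^{-(q+C\eta)t^2/2}$, and so $|\mathcal T|\pi\ge m^{\gamma-C\eta}$. Choose $\eta$ so that $\gamma-C\eta>\max(\gamma',0)$. With probability tending to one, there are then at least $|\mathcal T|\pi/2$ candidates.

It remains to show that most candidates are errors. By~\eqref{eq:cand}, a candidate satisfies
\[
\lambda_1-(\kappa+3\eta)D\le\ip{\ba_j}{\br_0}\le\lambda_1-(\kappa+\eta)D .
\]
Since $D/\lambda_1\to0$, both inequalities in~\eqref{eq:loo} hold strictly as soon as
\begin{equation}\label{eq:close}
|\ip{\ba_j}{\bu^{(j)}_{\lambda_i}-\br_i}|<\eta D\qquad(i=0,1).
\end{equation}

Let $\mathcal B_j$ be the event that $\|\bu^{(j)}_{\lambda_i}-\br_i\|>t^{-8/3}$ for some $i$. By exchangeability, $\Prob(\mathcal B_j\mid\mathcal F)$ is the same for all $j\in\mathcal T$, and by~\eqref{eq:loc} it is $o_P(1)$. The event $\mathcal B_j$ does not depend on $\ba_j$.

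Now condition on the atoms other than $\ba_j$, outside $\mathcal B_j$, and on $j$ being a candidate. The projection of $\ba_j$ onto $\operatorname{span}(\bar\bt,\bar\bv)$ has norm at most $Ct$, and its orthogonal component is still standard Gaussian. Except with probability at most $4Q(t)$, both left-hand sides in~\eqref{eq:close} are therefore at most $Ct\cdot t^{-8/3}$. This is $o(D)$, because $D$ has order $t^{-3/2}$.

Given $\mathcal F$, the expected number of candidates violating~\eqref{eq:close} is thus $o_P(1)\,|\mathcal T|\pi$. By Markov's inequality and Lemma~\ref{lem:loo}, the rule errs at $(\lambda_0,\lambda_1)$ on at least $|\mathcal T|\pi/3\ge m^{\gamma'}$ atoms, with probability tending to one.

\end{document}
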